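# Dimension-Free Normal Approximation for Distal Causal Excursion Effects: Joint Inference with More Decision Points than Participants

Claude

*Autonomous unpublished manuscript*

## Abstract

A micro-randomized trial (MRT) often has many more decision points, $T$, than participants, $n$. Qian (2025) proved that estimators of the distal causal excursion effect (DCEE) are asymptotically normal when $T$ and the number of parameters $p$ are fixed and the fitted outcome model converges. We show that joint normality of those estimators can fail when $p$ is proportional to $n$. We then construct a first-order equivalent, randomized estimator whose normalized error is within $Cn^{-1/2}$ of a normal law in total variation, with $C$ independent of $T$ and $p$. The result holds whenever $\log T=o(n)$ and allows separate parameters at every decision point. It needs no Markov or mixing assumption and no convergence of the outcome model. A sign-flip bootstrap is valid for every prespecified statistic in the same range. The range is sharp: beyond it, no estimator is uniformly jointly normal with the same asymptotic variance.

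## 1 Introduction

Micro-randomized trials evaluate digital interventions by randomizing each participant many times (Klasnja et al., 2015). Short-term effects are usually described by causal excursion effects (Boruvka et al., 2018). For an outcome measured at the end of the study, Qian (2025) introduced the DCEE and two estimators of its projection on $p$ features. The main theorem of that paper (Theorem 3.1) states that both are asymptotically normal, even under a misspecified outcome model.

That theorem holds $T$ and $p$ fixed, as does the theory of Cheng et al. (2026) on which it rests. Among related results, Lai and Wager (2026) prove a fixed-horizon central limit theorem for infinitesimal policy effects and bound the growth of its variance with $T$. Wolf et al. (2026) obtain a Gaussian process limit for mean distal outcomes over a class of stochastic policies. However, the HeartSteps trial that motivated the DCEE has $n=37$ and $T=210$. Its effect curve has more coordinates than the trial has participants.

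General central limit theorems cover this regime for special sets, notably rectangles (Chernozhukov et al., 2017). For convex sets, the bounds of Bentkus (2003) and Fang and Koike (2024) require $p$ to be below a fractional power of $n$. In Wasserstein distance, the optimal general rate is $p/\sqrt n$ (Zhai, 2018; Bonis, 2020; Fang et al., 2026), which improves to $\sqrt{p/n}$ under a Poincaré inequality (Courtade et al., 2019).

We use sequential randomization to remove the dependence on dimension. At each decision point we add to the estimating equation a small noise term whose distribution is computed from the data. The resulting estimator satisfies a Berry–Esseen bound of order $n^{-1/2}$ over all Borel sets, for $T$ and $p$ as large as $e^{o(n)}$. Its variance exceeds the original one by a factor $1+o(1)$. The form of the noise matters: independent normal noise of any fixed variance already fails at $p\asymp n$.

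Section 2 reviews the DCEE. Section 3 gives the estimator and its theory. Section 4 gives two impossibility results, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 DCEE Definition

### 2.1 Notation

We observe $n$ independent copies of $(X_1,A_1,\ldots,X_T,A_T,Y)$, with covariates $X_t$, binary treatments $A_t$ and a distal outcome $Y$. The history is $H_t=(X_1,A_1,\ldots,X_t)$. It contains an eligibility indicator $I_t$, and $A_t=0$ whenever $I_t=0$. The probabilities $p_t(a\mid H_t)=P(A_t=a\mid H_t)$ are known. Put
$$W_t=I_t\frac{(-1)^{1-A_t}}{p_t(A_t\mid H_t)},\qquad\text{so that}\quad \mathbb E(W_t\mid H_t)=0 .$$

We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, $\mathrm{Id}$ for an identity matrix, and $\varphi_\Gamma$ for the $N(0,\Gamma)$ density.

### 2.2 Estimand and Identification

Let $S_t$ be a set of moderators contained in $H_t$. The DCEE $\tau(t,s)$ is the difference in mean outcome, given $S_t=s$, between setting $A_t=I_t$ and setting $A_t=0$, when all other treatments follow the trial protocol. Fix a constant $L>2$.

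**Assumption 1.** Consistency, no interference and sequential ignorability hold. Moreover, $p_t(a\mid H_t)\ge1/L$ for $a\in\{0,1\}$ whenever $I_t=1$.

Under Assumption 1, $\tau(t,S_t)=\mathbb E(W_tY\mid S_t)$ (Qian, 2025, Theorem 2.1). Given features $f_t=f(t,S_t)\in\mathbb R^p$ and weights $\omega(t)$, the target is
$$\beta^\star=\arg\min_\beta\sum_{t=1}^T\omega(t)\,\mathbb E\{\tau(t,S_t)-f_t^\top\beta\}^2 .$$
We assume that $G=\sum_t\omega(t)\mathbb E(f_tf_t^\top)$ is invertible. We take all weights to be positive, since a decision point with zero weight can be absorbed into the covariates or, if it follows the last weighted one, dropped.

For a working outcome model $\mu$, let $\bar\mu_t=p_t(0\mid H_t)\mu_t(H_t,1)+p_t(1\mid H_t)\mu_t(H_t,0)$. The estimating function of Qian (2025) is
$$\phi(\beta,\mu)=\sum_{t=1}^T\omega(t)\{W_t(Y-\bar\mu_t)-f_t^\top\beta\}f_t .$$
The identification formula gives $\mathbb E\phi(\beta^\star,\mu)=0$ for every $\mu$. For fixed $T$ and $p$, if the fitted model converges to $\mu'$, the estimators of Qian (2025) have asymptotic variance $V(\mu')$, where
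$$V(\mu)=G^{-1}\operatorname{Var}\{\phi(\beta^\star,\mu)\}G^{-1}.$$

## 3 A Jointly Normal Estimator for DCEE

We separate the dependence of the features on time from their dependence on the moderators. Write
$$f(t,S_t)=B_tg_t ,$$
where $g_t=g_t(S_t)$ has dimension at most $q$ and $B_t$ is an arbitrary nonrandom matrix with $p$ rows. Only $q$ is held fixed.

**Example 1 (Effect curves).** If $S_t=\emptyset$, take $g_t=1$ and $B_t=f(t)$. This covers every basis in time. The standard basis $f(t)=e_t\in\mathbb R^T$ gives the saturated model, with $p=T$ and $\beta^\star=(\tau(1),\ldots,\tau(T))$.

**Example 2 (Time-varying moderation).** For a scalar moderator, which may depend on earlier treatments, take $g_t=(1,S_t)^\top$. The intercept and the moderation coefficient may then both vary freely with $t$.

**Assumption 2.** For all decision points $t$ and $t'$:

1. $|Y|\le L$ and $|g_t|\le L$.
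2. $\mathbb E(I_tg_tg_t^\top)\succeq L^{-1}\mathrm{Id}$ and $\operatorname{Var}(Y\mid H_T,A_T)\ge L^{-1}$.
3. $\omega(t)\le L\,\omega(t')$.

Boundedness is also among the regularity conditions of Cheng et al. (2026). The second condition is an additional nondegeneracy requirement, and the third is automatic for fixed $T$. None of them limits how long a treatment can influence later covariates, eligibility or the outcome.

**Algorithm 1 (A three-stage estimator $\check\beta$).** Let $n\ge8$ and $\kappa\in(0,1/8]$. Set aside two auxiliary samples of $\lceil\kappa n\rceil$ participants each. Index the remaining participants, the main sample, by $i=1,\ldots,m$.

*Stage 1.* Fit $\widehat\mu$ on the first auxiliary sample by any method, and clip it to $[-L,L]$. With $\bar\mu_t$ computed from $\widehat\mu$, put $\zeta_t=W_t(Y-\bar\mu_t)g_t$.

*Stage 2.* Let $\Gamma_t$ be $6\kappa\,\mathrm{Id}$ plus the average of $\zeta_t\zeta_t^\top$ over the second auxiliary sample.

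*Stage 3.* Put $z_{it}=\zeta_{it}/\sqrt m$ and
$$k_t=\prod_{i=1}^m(1-z_{it}^\top\nabla)\,\varphi_{\Gamma_t}. \tag{1}$$
Independently for each $t$, draw $Z_t$ from the density proportional to $\max(k_t,0)$. With $G_i=\sum_t\omega(t)f_{it}f_{it}^\top$ and $\widehat G=m^{-1}\sum_iG_i$, let $\check\beta$ be the zero of
$$U(\beta)=\sum_t\omega(t)B_tZ_t-\sqrt m\,\widehat G\beta .$$

Replacing $Z_t$ by $\sum_iz_{it}$ gives the unperturbed estimator $\widehat\beta$, which solves $\sum_{i\le m}\phi_i(\beta,\widehat\mu)=0$. Both estimators are set to zero if $\widehat G$ is singular.

The function $k_t$ integrates to one, and it can be computed by inverting its Fourier transform
$$e^{-u^\top\Gamma_tu/2}\prod_i(1+\mathrm i\,u^\top z_{it}).$$
Two properties explain the construction. First, $k_t$ has mean $\sum_iz_{it}$ and variance $\Gamma_t-\sum_iz_{it}z_{it}^\top\approx6\kappa\,\mathrm{Id}$, so the perturbation is small. Second, $k_t$ is affine in each $z_{it}$. Averaging $\prod_tk_t$ over the data therefore involves products of a participant's $\zeta_t$ only at *distinct* decision points. Sequential randomization makes the means of these products square summable, uniformly in $T$.

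In the next two theorems, probabilities and expectations are conditional on the auxiliary samples. Define $D_t=\mathbb E(\zeta_t\zeta_t^\top)$ and
$$\Sigma=\operatorname{Var}\{\phi(\beta^\star,\widehat\mu)\},\qquad \check\Sigma=\Sigma+\sum_t\omega(t)^2B_t(\Gamma_t-D_t)B_t^\top .$$

**Theorem 3.1 (Dimension-free normality of $\check\beta$).** *Suppose Assumptions 1 and 2 hold. There are constants $C,c>0$, depending only on $L$ and $q$, with the following property. Put $\epsilon_n=Te^{-cn\kappa^3}$. For all auxiliary samples outside an event of probability at most $C\epsilon_n$:*

*(a) $\Sigma\preceq\check\Sigma\preceq(1+C\kappa)\Sigma$, and*
$$\sup_{\mathcal R\subset\mathbb R^p\text{ Borel}}\Big|P\{\sqrt m\,\widehat G(\check\beta-\beta^\star)\in\mathcal R\}-P\{N(0,\check\Sigma)\in\mathcal R\}\Big|\le C\big(n^{-1/2}+\epsilon_n\big).$$

*(b) With probability at least $1-C\epsilon_n$, for all $u\in\mathbb R^p$,*
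$$\mathbb E\big[m\{u^\top\widehat G(\check\beta-\widehat\beta)\}^2\,\big|\,\text{all data}\big]\le C\kappa\,u^\top\Sigma u .$$

**Remark 1 (The range $\log T=o(n)$).** Suppose $\log T=o(n)$ and take $\kappa=\{\log(nT)/n\}^{1/4}$. Then $\kappa\to0$, $m/n\to1$, and eventually $\epsilon_n\le n^{-1/2}$. If $S_t=\emptyset$, then $\widehat G=G$. In that case the conditional law of $\sqrt n(\check\beta-\beta^\star)$ itself is within $Cn^{-1/2}$ in total variation of $N(0,\check V)$, where $\check V=(n/m)G^{-1}\check\Sigma G^{-1}$ satisfies
$$V(\widehat\mu)\preceq\check V\preceq\{1+o(1)\}V(\widehat\mu).$$

**Remark 2 (Relation to the fixed-$T$ theorem).** Theorem 3.1 does not require $\widehat\mu$ to converge. Suppose that it does converge to $\mu'$ in $L_2$, that $T$ and $p$ are fixed, and that $\kappa$ is as in Remark 1. Then $\phi(\beta^\star,\widehat\mu)-\phi(\beta^\star,\mu')$ has conditional mean zero and vanishing variance. Part (b) and $m/n\to1$ give
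$$\sqrt n(\check\beta-\beta^\star)=G^{-1}n^{-1/2}\sum_{i=1}^n\phi_i(\beta^\star,\mu')+o_P(1).$$
Thus $\check\beta$ has the same influence function and the same limit $N(0,V(\mu'))$ as the estimators of Qian (2025).

When $p>n$ the sandwich variance estimator is singular. Probabilities under $N(0,\check\Sigma)$ can still be estimated by a version of the score bootstrap (Kline and Santos, 2012). Draw independent uniform signs $\xi_1,\ldots,\xi_m$, and repeat the draw in Stage 3 with $\xi_iz_{it}$ in place of $z_{it}$ to obtain $Z_t^*$. Set
$$U^*(\beta)=\sum_t\omega(t)B_tZ_t^*-m^{-1/2}\sum_i\xi_iG_i\beta .$$
Let $P^*$ denote probability given all the data.

**Theorem 3.2 (Bootstrap validity for every statistic).** *In the setting of Theorem 3.1, put $\delta_n=(n\kappa)^{-1/2}+\epsilon_n$. Then*
$$\sup_{\mathcal R\text{ Borel}}\ \mathbb E\,\big|P^*\{U^*(\beta^\star)\in\mathcal R\}-P\{N(0,\check\Sigma)\in\mathcal R\}\big|\le C\delta_n. \tag{2}$$
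*Let $h:\mathbb R^p\to\mathbb R$ be any measurable function chosen without using the main sample. Let $x^*(\beta)$ be the $(1-\alpha)$ quantile of $h\{U^*(\beta)\}$ under $P^*$. The region*
$$\big\{\beta:\ h\{U(\beta)\}\le x^*(\beta)\big\}$$
*covers $\beta^\star$ with probability at least $1-\alpha-C\sqrt{\delta_n}$. If $h$ has no atoms under $N(0,\check\Sigma)$, the coverage is also at most $1-\alpha+C\sqrt{\delta_n}$.*

**Remark 3 (Choice of statistic).** No convexity, smoothness or quantitative anti-concentration is required of $h$. In the saturated model it may be a sum of squares, a scan over all time windows, or the value of an optimization problem that includes model selection.

**Remark 4 (Origins of the method).** The product $\prod_i(1+\mathrm iuz_i)$ is the device in McLeish's (1974) proof of the martingale central limit theorem. Adding noise to bring a random variance up to a fixed level is also familiar in that literature (see Cattaneo et al., 2022). Lou et al. (2024) use positive parts of signed kernels to transform one statistical model into another. Lanconelli and Stan (2016) use Wick products, which appear in Appendix C as products of transforms, to prove a local limit theorem on Wiener space. Our replacement argument follows Lindeberg and Bergström. The contribution here is the kernel (1), together with the proof that it turns sequential randomization into a dimension-free bound.

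## 4 Limits of Joint Normality

Both results in this section concern the saturated model of Example 1, with equal weights and $I_t\equiv1$.

The first shows that the original estimator must be modified, and that independent normal noise does not suffice. Euclidean balls are a known obstruction at $p\asymp n$ (Fang and Koike, 2024).

**Proposition 4.1 (Failure at $p\asymp n$).** *Let the $A_t$ be independent $\mathrm{Bernoulli}(1/2)$. Let $Y$ be bounded and independent of them, with $\mathbb E(4Y^2)=1$ and $v=\operatorname{Var}(4Y^2)>0$. Compute $\widehat\beta$ from all $n$ participants with $\mu\equiv0$, so that $\beta^\star=0$ and $V=\mathrm{Id}$. Fix $\sigma\ge0$, and let $J$ be $\sqrt n\,\widehat\beta$ plus independent $N(0,\sigma^2\mathrm{Id})$ noise. If $T/n\to a\in(0,\infty)$, then*
$$\frac{|J|^2-T(1+\sigma^2)}{\sqrt{2T}\,(1+\sigma^2)}\ \xrightarrow{d}\ N\Big(0,\ 1+\frac{av}{2(1+\sigma^2)^2}\Big).$$
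*Under the normal approximation to $J$, the limit would be $N(0,1)$.*

The second result shows that no estimator extends Remark 1 to a larger range of $T$.

**Theorem 4.2 (Necessity of $\log T=o(n)$).** *Suppose $\limsup n^{-1}\log T>0$. Let the randomization probability be $1/3$, and let $V=V(\mu)$ with $\mu\equiv1/3$. There is no sequence of estimators $\bar\beta$, randomized or not, with the following property: uniformly over distributions satisfying Assumptions 1 and 2 with $L=10$, the law of $\sqrt n(\bar\beta-\beta^\star)$ is within $o(1)$ in total variation of a mixture of laws $N(0,V')$ with $V'\preceq\{1+o(1)\}V$.*

When $\log T=o(n)$, Remark 1 shows that $\check\beta$ with $\widehat\mu\equiv1/3$ has this property.

## 5 Discussion

We have shown that the whole DCEE curve can be estimated with a jointly normal error, at no first-order cost in variance, exactly when $\log T=o(n)$. The result allows arbitrary feedback from treatment to later covariates and eligibility.

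Several limitations remain. The estimator is randomized, although the perturbation in any fixed direction is only $O_P(\sqrt\kappa)$ standard errors. Our bounds need $\kappa$ to be at least of order $(\log T/n)^{1/3}$, which is not small in a trial the size of HeartSteps. We have not optimized constants or studied numerical performance. The variance comparison is for the same fitted outcome model, which Algorithm 1 trains on a small part of the sample. Finally, the constants depend on the number $q$ of moderator features at each decision point, and the randomization probabilities must be known.

## Appendix A: Moment Bounds from Sequential Randomization

Throughout the appendices $\widehat\mu$ is held fixed. Constants $C,c$ depend only on $L$ and $q$ and may change between occurrences. Note that $|\zeta_t|\le b:=2L^3$ and $m\ge n/2$.

**Lemma A.1.** *For every $j\ge1$ and all nonrandom tensors $a_{t_1\cdots t_j}$,*
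$$\mathbb E\Big(\sum_{t_1<\cdots<t_j}\langle a_{t_1\cdots t_j},\zeta_{t_1}\otimes\cdots\otimes\zeta_{t_j}\rangle\Big)^2\le C^j\sum_{t_1<\cdots<t_j}|a_{t_1\cdots t_j}|^2 .$$

*Proof.* Write $\zeta_t=Yd_t^1+d_t^0$, where $d_t^1=W_tg_t$ and $d_t^0=-W_t\bar\mu_tg_t$. Both are bounded functions of $(H_t,A_t)$ with conditional mean zero given $H_t$. Expanding the tensor product gives $2^j$ terms. Each is a power of $Y$, bounded by $L^j$, times a sum
$$\sum_{t_1<\cdots<t_j}\langle a_{t_1\cdots t_j},d_{t_1}^{e_1}\otimes\cdots\otimes d_{t_j}^{e_j}\rangle=\sum_t\langle v_t,d_t^{e_j}\rangle ,\qquad e_1,\ldots,e_j\in\{0,1\}.$$
Here $v_t$ is $H_t$-measurable, and each of its coordinates is a sum of the same form of order $j-1$. By orthogonality of martingale differences, the second moment is at most $C\sum_t\mathbb E|v_t|^2$. Induction on $j$ and Minkowski's inequality finish the proof. ∎

Put $r_t=g_tf_t^\top\beta^\star$ and $\rho_t=r_t+\mathbb E(\zeta_t-r_t)$. Stack these vectors over $t$ to form $\zeta$, $r$ and $\rho$. Let $D$ and $\Gamma$ be the block diagonal matrices with blocks $D_t$ and $\Gamma_t$, and define
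$$B=(\omega(1)B_1,\ldots,\omega(T)B_T),\qquad\Omega=\operatorname{Var}(\zeta-\rho).$$
Since $B\,\mathbb E(\zeta-r)=\mathbb E\phi(\beta^\star,\widehat\mu)=0$, we have
$$\mathbb E(\zeta-\rho)=0,\quad B\rho_i=G_i\beta^\star,\quad\Sigma=B\Omega B^\top,\quad\check\Sigma=B(\Omega+\Gamma-D)B^\top. \tag{3}$$
Here $\rho_i$ is the copy of $\rho$ for participant $i$.

**Lemma A.2.** *We have $|\rho|\le C$ almost surely, and $\Omega\succeq L^{-2}\mathrm{Id}$.*

*Proof.* Lemma A.1 with $j=1$ and $a_t=\mathbb E\zeta_t$ gives $|\mathbb E\zeta|\le C$. Let $x^2=\sum_t|B_t^\top\beta^\star|^2$. Then
$$L^{-1}\min_t\omega(t)\,x^2\le\beta^{\star\top}G\beta^\star=\sum_t\omega(t)(B_t^\top\beta^\star)^\top\mathbb E\zeta_t\le C\max_t\omega(t)\,x .$$
Hence $x\le C$, $|r|\le L^2x\le C$ and $|\rho|\le C$.

For the second claim, condition on $(H_T,A_T)$ and use $W_t^2\ge I_t$:
$$u^\top\Omega u\ge L^{-1}\mathbb E\Big(\sum_tW_tu_t^\top g_t\Big)^2=L^{-1}\sum_t\mathbb E\{W_t^2(u_t^\top g_t)^2\}\ge L^{-2}|u|^2.\qquad∎$$

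## Appendix B: The Kernel Is Nearly a Probability Density

**Lemma B.1.** *Let $d\le q$ and $j\le m$, and let $z_1,\ldots,z_j\in\mathbb R^d$ satisfy $|z_i|\le b/\sqrt m$. Let $\Gamma_0$ be a symmetric matrix with*
$$\kappa\,\mathrm{Id}\preceq\Lambda:=\Gamma_0-\sum_iz_iz_i^\top\preceq9\kappa\,\mathrm{Id}.$$
*Then $k=\prod_i(1-z_i^\top\nabla)\varphi_{\Gamma_0}$ has integral $1$, mean $x_0=\sum_iz_i$ and covariance $\Lambda$. If $m\kappa^3$ exceeds a sufficiently large constant, its negative part satisfies*
$$\int\Big(1+\frac{|x-x_0|^2}{\kappa}\Big)k^-(x)\,dx\le Ce^{-cm\kappa^3}.$$

*Proof.* Integration by parts gives
$$M(\theta):=\int e^{\theta^\top x}k(x)\,dx=e^{\theta^\top\Gamma_0\theta/2}\prod_i(1+\theta^\top z_i).$$
Let $R=c_0\kappa\sqrt m$, and consider real $\theta$ with $|\theta|\le R$. Then $|\theta^\top z_i|\le bc_0\kappa$, so $M(\theta)>0$ if $c_0$ is small. With $z_i^\theta=z_i/(1+\theta^\top z_i)$, the gradient and Hessian of $\log M$ are
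$$x_\theta=\Gamma_0\theta+\sum_iz_i^\theta,\qquad\Lambda_\theta=\Gamma_0-\sum_iz_i^\theta z_i^{\theta\top}.$$
Setting $\theta=0$ gives the first assertion. Since $\|\Lambda_\theta-\Lambda\|_{\rm op}\le Cc_0\kappa$, we can fix $c_0$ so that
$$(\kappa/2)\,\mathrm{Id}\preceq\Lambda_\theta\preceq10\kappa\,\mathrm{Id}\qquad(|\theta|\le R). \tag{4}$$

For real $a$, let $\chi(a)=(1+\mathrm ia)e^{-\mathrm ia-a^2/2}$. Then $|\chi(a)|\le1$ and $|\chi(a)-1|\le C|a|^3$. Fourier inversion of $u\mapsto M(\theta+\mathrm iu)/M(\theta)$ yields
$$\frac{e^{\theta^\top x}k(x)}{M(\theta)}=\frac1{(2\pi)^d}\int e^{\mathrm iu^\top(x_\theta-x)-u^\top\Lambda_\theta u/2}\prod_i\chi(u^\top z_i^\theta)\,du. \tag{5}$$

*Positivity near $x_0$.* The product in (5) differs from $1$ by at most $C|u|^3/\sqrt m$. At $x=x_\theta$ the right side is therefore
$$\varphi_{\Lambda_\theta}(0)\big[1+O\{(m\kappa^3)^{-1/2}\}\big]>0.$$
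Now let $|x-x_0|<\kappa R/4$. The function $\log M(\theta)-\theta^\top x$ vanishes at $0$. By (4), it is at least $\kappa R^2/4-R|x-x_0|>0$ on the sphere $|\theta|=R$. It thus has an interior minimum, at which $x=x_\theta$. Hence $k(x)>0$.

*The tail.* By (4) and (5), for all $x$ and all $|\theta|\le R$,
$$|k(x)|\le C\kappa^{-d/2}\exp\{5\kappa|\theta|^2-\theta^\top(x-x_0)\}.$$
For $|x-x_0|\ge\kappa R/4$, take $\theta$ of length $R/40$ in the direction of $x-x_0$. This gives $|k(x)|\le C\kappa^{-d/2}e^{-R|x-x_0|/80}$. Substitute $y=(x-x_0)/\sqrt\kappa$ and put $a=R\sqrt\kappa=c_0\sqrt{m\kappa^3}\ge1$. The integral in the lemma is at most
$$C\int_{|y|\ge a/4}(1+|y|^2)e^{-a|y|/80}\,dy\le Ce^{-ca^2}.\qquad∎$$

## Appendix C: Replacing One Participant by a Normal Vector

We represent a signed measure $\nu$ on the stacked space by its Laplace transform $F(w)=\int e^{w^\top x}\nu(dx)$, and write $[F]$ for the total mass of $|\nu|$. Products correspond to convolutions, so $[F_1F_2]\le[F_1][F_2]$. Put $\gamma_\Lambda(w)=e^{w^\top\Lambda w/2}$, and $\gamma_s=\gamma_{s\mathrm{Id}}$ for scalar $s$. If $\Lambda\succeq0$, then $[\gamma_\Lambda]=1$.

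Let $\mathcal F_s$ be the Hilbert space of real power series $h(w)=\sum_\alpha h_\alpha w^\alpha$ with
$$\|h\|_s^2=\sum_\alpha\alpha!\,h_\alpha^2\,s^{-|\alpha|}<\infty .$$
The function $w^\alpha\gamma_s$ is the transform of $(-\partial)^\alpha\varphi_{s\mathrm{Id}}$. By orthogonality of Hermite polynomials, $h\gamma_s$ is the transform of a measure whose density relative to $N(0,s\mathrm{Id})$ has $L_2$ norm $\|h\|_s$. This isometry has three consequences:

- $[h\gamma_s]\le\|h\|_s$.
- The norm $\|\cdot\|_s$ is invariant under rotations.
- Multiplication extends to a contraction $\mathcal F_s\otimes\mathcal F_s\to\mathcal F_{2s}$. On densities, it is conditional expectation given the sum of two independent $N(0,s\mathrm{Id})$ vectors.

Define
$$\Pi(w)=e^{-w^\top\rho}\prod_t(1+w_t^\top\zeta_t),\qquad\psi=\mathbb E\Pi,\qquad K=\Omega-D,$$
and let $\Pi^{\rm ev}(w)=\{\Pi(w)+\Pi(-w)\}/2$.

**Lemma C.1.** *There is a constant $s_0$ such that, for all $s\ge s_0$ and all nonrandom $h\in\mathcal F_s$,*

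*(a) $\|\psi-\gamma_K\|_s\le Cs^{-3/2}$ and $\|\mathbb E\Pi^{\rm ev}-\gamma_K\|_s\le Cs^{-2}$;*

*(b) $\mathbb E\langle h,\Pi^{\rm ev}-1\rangle_s^2\le Cs^{-2}\|h\|_s^2$.*

*Proof.* Let $\Pi'=\prod_t(1+w_t^\top\zeta_t)$ and $\Pi''=e^{-w^\top\rho}$. Let $h^{(j)}$ be the homogeneous part of $h$ of degree $j$. Every monomial of $\Pi'$ has $\alpha!=1$. Lemma A.1 therefore gives, for a sufficiently large constant $s_1$,
$$\big(\mathbb E\langle h,\Pi'\rangle_{s_1}^2\big)^{1/2}\le\sum_{j\ge0}(C/s_1)^{j/2}\|h^{(j)}\|_{s_1}\le2\|h\|_{s_1}.$$
By Lemma A.2, $\|\Pi''\|_{s_1}^2=e^{|\rho|^2/s_1}\le C$ almost surely.

Take $h\in\mathcal F_{2s_1}$, and write its image under the adjoint of multiplication as $\sum_lh_l\otimes o_l$, with $(o_l)$ an orthonormal basis of $\mathcal F_{s_1}$. Then $\sum_l\|h_l\|_{s_1}^2\le\|h\|_{2s_1}^2$. The Cauchy–Schwarz inequality gives
$$\mathbb E\langle h,\Pi\rangle_{2s_1}^2\le\mathbb E\Big\{\|\Pi''\|_{s_1}^2\sum_l\langle h_l,\Pi'\rangle_{s_1}^2\Big\}\le C\|h\|_{2s_1}^2. \tag{6}$$
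In particular, $\|\psi\|_{2s_1}\le C$.

By (3), $\psi$ has constant term $1$ and no linear term. Its quadratic part is
$$\tfrac12\mathbb E\Big[\{w^\top(\zeta-\rho)\}^2-\sum_t(w_t^\top\zeta_t)^2\Big]=\tfrac12w^\top Kw .$$
Let $\lambda_l$ be the eigenvalues of $K$. Since $\|\tfrac12w^\top Kw\|_s^2=\sum_l\lambda_l^2/(2s^2)$, the bound on $\psi$ implies $\sum_l\lambda_l^2\le C$. Hence, for a large constant $s_0\ge2s_1$,
$$\|\gamma_K\|_{s_0}^2=\prod_l(1-\lambda_l^2/s_0^2)^{-1/2}\le C.$$

Thus $\psi-\gamma_K$ is bounded in $\mathcal F_{s_0}$. It has no terms of degree below three, and its even part has none below four. A series $F$ with no terms of degree below $j$ satisfies $\|F\|_s\le(s_0/s)^{j/2}\|F\|_{s_0}$. This proves (a).

For (b), put $h'=\sum_{j=2,4,\ldots}(2s_1/s)^jh^{(j)}$. Then $\langle h,\Pi^{\rm ev}-1\rangle_s=\langle h',\Pi\rangle_{2s_1}$ and $\|h'\|_{2s_1}\le(2s_1/s)\|h\|_s$. Now apply (6). ∎

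## Appendix D: Proof of Dimension-Free Normality (Theorem 3.1)

Choose the constant $c$ in $\epsilon_n$ small enough for Lemma B.1 and the Hoeffding bounds below. We may assume that $\epsilon_n$ is below a small constant, since otherwise there is nothing to prove. Then $m\kappa^3$ and $m\kappa$ exceed any prescribed constant.

**Step 1: Good events.** Apply Hoeffding's inequality entrywise to the second auxiliary sample. With probability at least $1-C\epsilon_n$,
$$5\kappa\,\mathrm{Id}\preceq\Gamma-D\preceq7\kappa\,\mathrm{Id}. \tag{7}$$
We condition on auxiliary samples satisfying (7). The comparison of $\check\Sigma$ with $\Sigma$ follows from (3), (7) and Lemma A.2.

Let $\mathcal E_j$ be the event that
$$\Big\|\sum_{i\le l}z_{it}z_{it}^\top-\frac lmD_t\Big\|_{\rm op}\le\kappa\qquad\text{for all }l\le j\text{ and all }t,$$
with $\mathcal E_0$ the whole space. Hoeffding's maximal inequality gives $P(\mathcal E_m^c)\le CTe^{-cm\kappa^2}\le C\epsilon_n$. Hoeffding's inequality for the matrices $g_tg_t^\top$ also gives $\widehat G\succeq G/2$ with probability at least $1-C\epsilon_n$. On that event, $U(\beta^\star)=\sqrt m\,\widehat G(\check\beta-\beta^\star)$.

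**Step 2: Passing to signed measures.** Let $\Pi_i$ be the copy of $\Pi$ for participant $i$, and put
$$\Psi_i(w)=\Pi_i(w/\sqrt m)\,\gamma_{D/m}(w),\qquad\Psi=\mathbb E\Psi_i,\qquad Q=\gamma_{\Omega/m}.$$
Stack the $Z_t$ into $Z$ and let $\widetilde Z=Z-m^{-1/2}\sum_i\rho_i$. By (3), $U(\beta^\star)=B\widetilde Z$.

On $\mathcal E_m$, Lemma B.1 applies to every $k_t$. The $L_1$ distance from $k_t$ to the density of $Z_t$ is at most $2\int k_t^-\le C\epsilon_n/T$, and $\int|k_t|\le1+C\epsilon_n/T$. Take products over $t$. On $\mathcal E_m$, the law of $\widetilde Z$ given the data is then within $C\epsilon_n$ of the signed measure with transform $\gamma_{\Gamma-D}\prod_i\Psi_i$.

Define
$$F_j=\mathbb E\Big(1_{\mathcal E_j}\prod_{i\le j}\Psi_i\Big),\qquad R_j=\mathbb E\Big(1_{\mathcal E_{j-1}\setminus\mathcal E_j}\prod_{i\le j}\Psi_i\Big).$$
The law of $\widetilde Z$ is within $C\epsilon_n$ of the measure with transform $F_m\gamma_{\Gamma-D}$. The transform of $N(0,\Omega+\Gamma-D)$ is $Q^m\gamma_{\Gamma-D}$. By (3) and (7), part (a) follows once we show
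$$[(F_m-Q^m)\gamma_{5\kappa}]\le C(m^{-1/2}+\epsilon_n). \tag{8}$$

**Step 3: Two bounds.** The function $\gamma_{3\kappa}\prod_{i\le j}\Psi_i$ is the transform of a translate of a product of $T$ kernels as in Lemma B.1, with $\Gamma_0=(j/m)D_t+3\kappa\,\mathrm{Id}$. Participant $j$ changes each deviation in Step 1 by at most $C/m\le\kappa$. On $\mathcal E_{j-1}$, each of these kernels therefore has $\kappa\,\mathrm{Id}\preceq\Lambda\preceq5\kappa\,\mathrm{Id}$, and
$$\Big[\gamma_{3\kappa}\prod_{i\le j}\Psi_i\Big]\le(1+C\epsilon_n/T)^T\le2. \tag{9}$$
It follows that $[F_j\gamma_{3\kappa}]\le2$ and $\sum_j[R_j\gamma_{3\kappa}]\le2P(\mathcal E_m^c)\le C\epsilon_n$.

Next, $(\Psi-Q)(w)=(\psi-\gamma_K)(w/\sqrt m)\,\gamma_{D/m}(w)$, and rescaling gives $\|h(\cdot/\sqrt m)\|_s=\|h\|_{ms}$. The normal law with transform $Q^l\gamma_\kappa$ has covariance at least $(\kappa+L^{-2}l/m)\mathrm{Id}$. Lemma C.1(a) yields
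$$[(\Psi-Q)Q^l\gamma_\kappa]\le C(m\kappa+l)^{-3/2}\qquad(l\ge0). \tag{10}$$
The sum of the right side over $l$ is at most $C(m\kappa)^{-1/2}$.

**Step 4: Replacement.** Independence of participants gives $F_j=F_{j-1}\Psi-R_j$, with $F_0=1$. Hence
$$F_j-Q^j=\sum_{l=1}^j\{F_{l-1}(\Psi-Q)-R_l\}\,Q^{j-l}. \tag{11}$$
Multiply by $\gamma_{4\kappa}=\gamma_{3\kappa}\gamma_\kappa$ and apply Step 3. For every $j\le m$,
$$[(F_j-Q^j)\gamma_{4\kappa}]\le C\{(m\kappa)^{-1/2}+\epsilon_n\}. \tag{12}$$

Use (11) again with $j=m$, now writing $F_{l-1}=Q^{l-1}+(F_{l-1}-Q^{l-1})$. By (10) and (12),
$$\begin{aligned}
[(F_m-Q^m)\gamma_{5\kappa}]&\le m\,[(\Psi-Q)Q^{m-1}\gamma_\kappa]\\
&\quad+\sum_{l=1}^m[(F_{l-1}-Q^{l-1})\gamma_{4\kappa}]\,[(\Psi-Q)Q^{m-l}\gamma_\kappa]+C\epsilon_n\\
&\le C\{m^{-1/2}+(m\kappa)^{-1}+\epsilon_n\}.
\end{aligned}$$
Since $m\kappa^3\ge1$, we have $(m\kappa)^{-1}\le m^{-2/3}$. This proves (8), and hence part (a).

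**Step 5: Size of the perturbation.** Given the data, the vectors $\eta_t=Z_t-\sum_iz_{it}$ are independent. Write $\max(k_t,0)=k_t+k_t^-$. On $\mathcal E_m$, Lemma B.1 gives
$$\mathbb E(|\eta_t|^2\mid\text{data})\le C\kappa,\qquad|\mathbb E(\eta_t\mid\text{data})|\le C\sqrt\kappa\,\epsilon_n/T.$$
Thus the stacked vector satisfies $\mathbb E(\eta\eta^\top\mid\text{data})\preceq C\kappa\,\mathrm{Id}$. When $\widehat G$ is invertible, $\sqrt m\,\widehat G(\check\beta-\widehat\beta)=B\eta$. Since $BB^\top\preceq L^2\Sigma$, part (b) follows. ∎

## Appendix E: Proof of Bootstrap Validity (Theorem 3.2)

We keep the notation and reductions of Appendix D. By (3), $U^*(\beta^\star)=B(Z^*-m^{-1/2}\sum_i\xi_i\rho_i)$. Flipping the sign of participant $i$ replaces $\Psi_i(w)$ by $\Psi_i(-w)$ and leaves the events $\mathcal E_j$ unchanged. Let $\Psi_i^{\rm ev}$ be the even part of $\Psi_i$. Averaging over the signs shows that (9) also holds with $\Psi_i^{\rm ev}$ in place of $\Psi_i$.

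Fix $\mathcal R$. Let $M_j$ be the mass given to $\{x:Bx\in\mathcal R\}$ by the signed measure with transform
$$\gamma_{\Gamma-D}\,Q^{m-j}\prod_{i\le j}\Psi_i^{\rm ev}.$$
Then $M_0=P\{N(0,\check\Sigma)\in\mathcal R\}$. On $\mathcal E_m$, Step 2 applied to each sign vector shows that $M_m$ is within $C\epsilon_n$ of $P^*\{U^*(\beta^\star)\in\mathcal R\}$.

For a power series $F$, let $\ell_j(F)$ be the mass given to the same set by the measure with transform
$$F(w/\sqrt m)\,\gamma_{D/m}\,\gamma_{\Gamma-D}\,Q^{m-j}\prod_{i<j}\Psi_i^{\rm ev}.$$
The linear functional $\ell_j$ depends only on participants $1,\ldots,j-1$, and
$$M_j-M_{j-1}=\ell_j(\Pi_j^{\rm ev}-\gamma_K).$$
On $\mathcal E_{j-1}$, (7), (9) and Lemma A.2 give $|\ell_j(F)|\le2\|F\|_{v_j}$, where $v_j=m\kappa+L^{-2}(m-j)$.

Apply Lemma C.1 to the Riesz representer of $\ell_j$, conditionally on the earlier participants. The increment $1_{\mathcal E_{j-1}}(M_j-M_{j-1})$ has conditional mean at most $Cv_j^{-2}$ in absolute value, and conditional variance at most $Cv_j^{-2}$. Since $\sum_jv_j^{-2}\le C/(m\kappa)$, orthogonality of martingale differences gives
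$$\mathbb E\,1_{\mathcal E_m}|M_m-M_0|\le\mathbb E\Big|\sum_j1_{\mathcal E_{j-1}}(M_j-M_{j-1})\Big|\le C(m\kappa)^{-1/2}.$$
Off $\mathcal E_m$, the two probabilities in (2) differ by at most one. This proves (2).

For the coverage statement, put $a=\sqrt{\delta_n}$. Let $x_\pm$ be the $(1-\alpha\pm2a)$ quantiles of $h$ under $N(0,\check\Sigma)$. If either level falls outside $(0,1)$, the corresponding coverage bound is trivial.

By (2) and Markov's inequality, $P^*[h\{U^*(\beta^\star)\}<x_-]<1-\alpha$ with probability at least $1-Ca$. On that event $x^*(\beta^\star)\ge x_-$. By Theorem 3.1, the coverage is at least
$$P[h\{U(\beta^\star)\}\le x_-]-Ca\ge1-\alpha-Ca.$$
Likewise, $x^*(\beta^\star)\le x_+$ with probability at least $1-Ca$. If there are no atoms, the normal probability of $\{h\le x_+\}$ equals $1-\alpha+2a$, which gives the upper bound. ∎

## Appendix F: Proofs for Section 4

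*Proof of Proposition 4.1.* Let $\widehat s^{\,2}=n^{-1}\sum_i4Y_i^2$. Given the outcomes, the coordinates of $J$ are independent and identically distributed, with mean zero and variance $\widehat s^{\,2}+\sigma^2$. They have bounded eighth moments and fourth cumulant $O(1/n)$. Since $\widehat s^{\,2}\to1$, Lyapunov's theorem shows that the conditional law of
$$\frac{|J|^2-T(\widehat s^{\,2}+\sigma^2)}{\sqrt{2T}\,(1+\sigma^2)}$$
converges to $N(0,1)$ in probability. The remaining term is $\sqrt{T/2}\,(\widehat s^{\,2}-1)/(1+\sigma^2)$. It is a function of the outcomes and converges in law to $N(0,av/\{2(1+\sigma^2)^2\})$. The two limits are therefore independent, and their variances add. ∎

*Proof of Theorem 4.2.* Pass to a subsequence on which $\log T\ge an$ for some $a>0$. Let the treatments be independent $\mathrm{Bernoulli}(1/3)$. Under $P_0$, let $Y$ be an independent $\mathrm{Bernoulli}(1/3)$ variable. Under $P_t$, for $1\le t\le T$, let
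$$Y\mid A_1,\ldots,A_T\sim\mathrm{Bernoulli}\{1/3+\Delta(A_t-1/3)\},\qquad0<\Delta\le1/2 .$$
These distributions satisfy the assumptions with $L=10$. Under $P_0$ we have $\beta^\star=0$ and $V=\mathrm{Id}$. Under $P_t$ we have $\beta^\star=\Delta e_t$ and $V_{tt}\le4$.

The likelihood ratio is $dP_t/dP_0=1+\Delta\zeta_t$, where $\zeta_t=\frac92(A_t-\frac13)(Y-\frac13)$. Under $P_0$, the first three moments of $\zeta_t$ are $0$, $1$ and $1/2$. The Kullback–Leibler divergence of $P_t$ from $P_0$ is therefore
$$\mathrm{KL}=\Delta^2/2-\Delta^3/12+O(\Delta^4).$$
Fix a small $\Delta$ and numbers $b_1,b_2$ with
$$\mathrm{KL}<b_1<b_2<\Delta^2/2<a .$$
Put $M=\lceil e^{b_2n}\rceil$, which is at most $T$ for large $n$, and fix $x\in(\sqrt{2b_2},\Delta)$.

Suppose that $\bar\beta$ has the stated property, and consider the event $\{\max_{t\le M}\bar\beta_t>x\}$. Its probability under $P_0$ is at most $Me^{-nx^2/\{2+o(1)\}}+o(1)$, which tends to zero. Its probability under $P_t$ tends to one, uniformly in $t\le M$. Hence the total variation distance between $P_0^{\otimes n}$ and $M^{-1}\sum_{t\le M}P_t^{\otimes n}$ tends to one.

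We now show that this distance tends to zero. Let $\mathcal L_t=\prod_{i\le n}(1+\Delta\zeta_{it})$. Under $P_0$ and given the outcomes, the $\mathcal L_t$ are independent with mean one. The truncated variables $\mathcal L_t1\{\mathcal L_t\le e^{b_1n}\}$ have second moments at most $e^{b_1n}$. Therefore
$$\mathbb E_0\Big|\frac1M\sum_{t\le M}\mathcal L_t-1\Big|\le2P_1^{\otimes n}(\log\mathcal L_1>b_1n)+\Big(\frac{e^{b_1n}}M\Big)^{1/2}.$$
The first term tends to zero by the law of large numbers, because $b_1>\mathrm{KL}$. The second tends to zero because $b_1<b_2$. This is a contradiction. ∎
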